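\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}[1]{\mathcal{#1}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ud}{\mathrm{d}}

\title{Sharp lower bounds for the second order terms\\ of the norm-thresholded mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how far the second order terms in the bounds of Catoni and Giulini for the norm-thresholded empirical mean can be reduced. Let the error be measured in a fixed direction unknown to the statistician, under a bound on the second moment in that direction and an arbitrary bound on the tail of the norm. When the second order terms dominate, and the dimension and the confidence are high enough, thresholding at a data-driven level is asymptotically minimax among all estimators, with the exact constant. For the error in norm, we give lower bounds within two families: estimators that weight the observations through their norms, and estimators with bounded sensitivity to one observation. In the second family, examples show that the original bound cannot be improved by any constant factor.
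\end{abstract}

\section{Introduction}

Gaussian accuracy in mean estimation does not require Gaussian data. A finite variance is enough on the real line \citep{Cat12}, and a finite covariance matrix is enough for the Euclidean norm in any dimension \citep{LM19,CG17}. \citet{CG18} study a much simpler procedure: project each observation on a ball, and average. Their bound is a sub-Gaussian one plus second order terms, which involve moments of the norm and which they accept as the cost of simplicity. It comes from a finer statement, their Lemma 2.4, where the deviation in each direction is governed by the variance in that direction. Related upper bounds have since been proved for trimming by the norm \citep{LV22}, for clipped stochastic gradient descent \citep{Das24} and in smooth Banach spaces \citep{WCMR24}. \citet{LM20} obtain direction-dependent bounds without second order terms, assuming an equivalence of moments for all marginals. One may then ask whether an elaborate estimator can beat thresholding, direction by direction, when the additional information bears on the norm.

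We show that it cannot, even by a constant factor, in the following setting. The direction is fixed but unknown, the uncentered second moment is bounded in this direction only, and the tail of the norm is bounded by an arbitrary function. We assume that the second order terms dominate, that the dimension is large enough, and that the failure probability $\delta$ is small enough ($\log(\delta^{-1}) \gg \log^2 n$ suffices). We compute an equivalent of the minimax error, and reach it by one data-driven threshold that does not use the tail bound. For the error in norm the second order terms can be removed, by the results quoted above, so a lower bound must restrict the estimator. We show that the same equivalent remains a lower bound for all weightings that look only at the norms, and is attained when the trace term is negligible. Finally, we give examples where every estimator as stable as that of Catoni and Giulini incurs asymptotically their whole bound, constant included.

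The closest lower bound we know is due to \citet{CC23}, who prove that the error in Mahalanobis norm is at least of order $\sqrt{d\log(\delta^{-1})/(n\log d)}$. We borrow from them the idea of placing atoms on the coordinate axes and depleting one of them. What we add is a choice of radii and test directions adapted to any tail, given by a convex program whose dual is the tuning of the threshold. Matching an estimator with a hardest subproblem by convexity is a classical method \citep{Don94}; see also \citet{PZ26} for convex analysis in heavy-tailed estimation. Optimality of clipping under bounded influence goes back to \citet{Ham74} in parametric models. Our last argument is a hypercube construction of the kind used, up to constants, in private estimation \citep{BD14,KSU20}.

\section{Estimating in an unknown direction}

Let $X_1,\dots,X_n$ be drawn independently from the law $P$ of a vector $X\in\R^d$ with mean $m$. The estimator of \citet{CG18} with parameter $\lambda=1/R$ is
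\[
\wh m_R=\frac1n\sum_{i=1}^n Y_i,\qquad Y_i=\min\bigl\{1,R/\lVert X_i\rVert\bigr\}X_i .
\]
Given $v>0$ and a nonnegative random variable $\xi$, let $\C P(v,\xi)$ be the set of pairs $(P,\theta)$ such that
\[
\lVert\theta\rVert=1,\qquad \E\bigl(\langle\theta,X\rangle^2\bigr)\le v,\qquad
\PP\bigl(\lVert X\rVert>t\bigr)\le\PP(\xi>t),\quad t\ge0 .
\]
No moment of $\xi$ is needed in this section, since $\langle\theta,m\rangle$ may be read as $\E\langle\theta,X\rangle$. For $\delta\in(0,1)$ and a set of pairs $\C P$, put $L=\log(\delta^{-1})$,
\[
r(\wh m,\C P)=\inf\Bigl\{y\ge0:\sup_{(P,\theta)\in\C P}\PP\bigl(\lvert\langle\theta,\wh m-m\rangle\rvert>y\bigr)\le\delta\Bigr\},
\qquad r^*(\C P)=\inf_{\wh m}r(\wh m,\C P).
\]
The last infimum is over all measurable $\wh m:(\R^d)^n\to\R^d$, which may depend on $\C P$ and $\delta$ but not on $\theta$.

With the convention $(1-R/0)_+=0$, define
\[
b(R)=\sqrt{v\,\E\bigl[(1-R/\xi)_+^2\bigr]},\qquad B(q)=\inf_{R>0}\bigl\{qR+b(R)\bigr\}.
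\]
The function $b$ is nonincreasing. The function $B$ is nondecreasing and bounded by $\sqrt v$, and $B(sq)\ge sB(q)$ for $0<s\le1$. On $\C P(v,\xi)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:bias}
\bigl\lvert\langle\theta,\E(\wh m_R)-m\rangle\bigr\rvert
=\bigl\lvert\E\bigl[(1-R/\lVert X\rVert)_+\langle\theta,X\rangle\bigr]\bigr\rvert\le b(R).
\end{equation}

To choose the threshold from the data, let $\wh b$ be the function $b$ computed from the empirical law of the norms $\lVert X_i\rVert$. Put $h(u)=(1+u)\log(1+u)-u$ for $u\ge0$, and
\[
W(R,t)=\frac vR\,h^{-1}\Bigl(\frac{R^2t}{nv}\Bigr),\qquad
R_j=j\sqrt{\frac{nv}{L}},\qquad L_j=L+\log\bigl(4j(j+1)\bigr).
\]
Let $\wh R=R_j$ for the first integer $j\ge1$ that minimizes
\[
U_j=\wh b(R_j)+W(R_j,L_j)+\sqrt{2vL_j/n}.
\]
This rule uses only $v$, $\delta$ and the observed norms.

\begin{prop}\label{prop:main}
Consider a sequence of problems in which $n$, $d$, $\delta$, $v$ and the law of $\xi$ may all vary. Put
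\[
A=\sqrt{\frac{vL}{n}},\qquad G=\frac{B(L/n)^2}{A^2},\qquad q=\frac{L}{n\log G}.
\]
Assume that $d\ge G^2$ and that
\begin{equation}\label{eq:regime}
G\to\infty,\qquad \log G=o\bigl(\sqrt L\,\bigr).
\end{equation}
Then
\[
r^*\bigl(\C P(v,\xi)\bigr)\sim r\bigl(\wh m_{\wh R},\C P(v,\xi)\bigr)\sim B(q).
\]
\end{prop}

The second order terms of \citet{CG18} come from their inequality (1), which reads
\begin{equation}\label{eq:cp}
(1-1/t)_+\le c_p\,t^p,\qquad c_p=\frac1{p+1}\Bigl(\frac p{p+1}\Bigr)^p .
\end{equation}
It holds for every $p>0$, with equality at $t=(p+1)/p$. The next result shows that it leads to the exact minimax constant.

\begin{prop}\label{prop:moments}
Fix $p>0$. Let $\C M$ be the set of pairs $(P,\theta)$ with $\lVert\theta\rVert=1$, $\E(\langle\theta,X\rangle^2)\le v$ and $\E(\lVert X\rVert^p\lvert\langle\theta,X\rangle\rvert)\le M$. Put this time
\[
\Gamma=\frac Mv\Bigl(\frac L{nv}\Bigr)^{(p-1)/2},\quad G=\Gamma^{2/(p+1)},\quad
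q=\frac L{n\log G},\quad x=\bigl(Mq^p\bigr)^{1/(p+1)}.
\]
Along any sequence satisfying \eqref{eq:regime}, $d\ge G^2$ and $x\le\sqrt v$,
\[
r^*(\C M)\sim r(\wh m_R,\C M)\sim x=A\,\Gamma^{1/(p+1)}\Bigl(\frac{p+1}{2\log\Gamma}\Bigr)^{p/(p+1)},
\quad\text{where } R=\frac{p\,x}{(p+1)q}.
\]
The same holds for the subset of $\C M$ on which $\E(\lVert X\rVert^{2p})\le M^2/v$.
\end{prop}

\paragraph{Remarks}
With $\lambda$ of order $\sqrt{L/(nv)}$, as in \citet{CG18}, the first order term is of order $A$ and the second order term $c_p\lambda^pM$ is of order $A\Gamma$. Proposition \ref{prop:moments} says by exactly how much the latter can be reduced once it dominates.

The point at which it starts to dominate cannot be moved by more than a constant. Indeed, if $L$, $d$ and $n/L$ tend to infinity, then $r^*(\C M)=\C O(A)$ if and only if $\Gamma=\C O(1)$. Sufficiency follows from \eqref{eq:cp} and Bernstein's inequality with $R=\sqrt{nv/L}$. For necessity, take a subsequence where $\Gamma\to\infty$, and decrease $M$ until $\Gamma$ grows slowly enough for the proposition to apply. For $p>1$, a sample size of order $L\,(M^2/v^{p+1})^{1/(p-1)}$ is therefore required of every estimator.

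Proposition \ref{prop:main} also covers bounded vectors. If $\xi$ is a constant $\rho\le n\sqrt v/L$, then $G=\rho^2L/(nv)$ and $B(q)=\rho L/(n\log G)$. Under its assumptions, Bennett's bound for the plain empirical mean is thus asymptotically unbeatable. In a known direction, an error of order $A=o(B(q))$ would be possible.

As for the assumptions, if $G$ stays bounded and $L\ge1$, Bernstein's inequality gives an error $\C O(A)$ for a suitable $R$; we do not determine the exact constant in that case. Since $G\le n/L$, the second condition in \eqref{eq:regime} holds as soon as $\log n=o(\sqrt L)$. We do not know whether it can be dropped. Our lower bounds hold a fortiori when $v$ bounds the variance of $\langle\theta,X\rangle$, while the upper bounds then require $v+\langle\theta,m\rangle^2$ in place of $v$. The laws built below may have a variance larger than $v$ in directions other than $\theta$.

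\paragraph{Proof}
We begin with Proposition \ref{prop:main}. Write $\ell=\log G$ and $x=B(q)$, and fix $\eps\in(0,1/10]$. Inequalities are understood to hold far enough in the sequence. From $B(L/n)/\ell\le x\le B(L/n)$ we get
\begin{equation}\label{eq:range}
\sqrt G/\ell\le x/A\le\sqrt G,
\end{equation}
so that $A=o(x)$. Since $h^{-1}(u)\sim u/\log u$ at infinity and $R^2L/(nv)=(\ell qR/A)^2$, it follows that
\begin{equation}\label{eq:W}
W(R,t)\sim qR\quad\text{if $t\sim L$ and $qR/x$ stays in a compact subset of $(0,\infty)$.}
\end{equation}

Let us first bound the error of $\wh m_{\wh R}$. We have $\lvert\langle\theta,Y_i\rangle\rvert\le R$ and $\E(\langle\theta,Y_i\rangle^2)\le v$. By Bennett's inequality \citep[Theorem 2.9]{BLM13}, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:bennett}
\bigl\lvert\langle\theta,\wh m_R-\E(\wh m_R)\rangle\bigr\rvert\le W(R,t).
\end{equation}
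Moreover, the average $\overline V$ of $n$ independent variables in $[0,1]$ with mean $\omega$ satisfies
\[
-\sqrt{2\omega t/n}\le\overline V-\omega\le\sqrt{2\omega t/n}+t/(3n)
\]
with probability at least $1-2e^{-t}$, and this implies $\lvert\overline V^{1/2}-\omega^{1/2}\rvert\le\sqrt{2t/n}$. Let $b_P\le b$ be the function $b$ computed from the law of $\lVert X\rVert$; it also satisfies \eqref{eq:bias}. We deduce that $\lvert\wh b(R)-b_P(R)\rvert\le\sqrt{2vt/n}$ with probability at least $1-2e^{-t}$. As $4\sum_je^{-L_j}=\delta$, with probability at least $1-\delta$, for all $j$,
\[
\bigl\lvert\langle\theta,\wh m_{R_j}-m\rangle\bigr\rvert\le U_j\le b(R_j)+W(R_j,L_j)+2\sqrt{2vL_j/n}.
\]
On this event, the error of $\wh m_{\wh R}$ is at most the right-hand side for every $j$.

Choose $R$ with $qR+b(R)\le(1+\eps)x$, and then the least $j$ with $R_j\ge R+\eps x/q$. Since $qR_1=A/\ell=o(x)$,
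\begin{equation}\label{eq:Rj}
\eps x\le qR_j,\qquad qR_j+b(R_j)\le(1+3\eps)x .
\end{equation}
Now $j=\ell qR_j/A$, so that $\log j=\C O(\ell)$ and $L_j\sim L$. By \eqref{eq:W}, the error is at most $(1+3\eps+o(1))x$. This proves the upper bound.

For the lower bound, we discretize the tail of $\xi$. Given $\tau>0$, let
\[
\xi^*(u)=\inf\{t\ge0:\PP(\xi>t)\le u\},\qquad t_j=\xi^*(j\tau),\quad j\ge1 .
\]
The sequence $t_j$ is nonincreasing and vanishes when $j\tau\ge1$. As $t_j>t$ implies $j\tau<\PP(\xi>t)$,
\begin{equation}\label{eq:dom}
\tau\,\bigl\lvert\{j:t_j>t\}\bigr\rvert\le\PP(\xi>t),\qquad t\ge0 .
\end{equation}
The function $\xi^*$ has the law of $\xi$ under the Lebesgue measure on $(0,1)$, and it is at most $t_j$ on $[j\tau,(j+1)\tau)$. Hence
\begin{equation}\label{eq:disc}
b(R)^2\le v\tau\Bigl(1+\sum_{j\ge1}(1-R/t_j)_+^2\Bigr),\qquad R>0 .
\end{equation}
We will use these facts to prove the following non asymptotic bound.

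\begin{lemma}\label{lem:lower}
Let $0<\eps\le1/10$, $\tau>0$ and $y=B(\tau)>0$. Put
\[
\eta=\sqrt{v\tau}/y,\qquad K=\bigl\lceil(\eps\eta)^{-2}\bigr\rceil,\qquad \kappa=\eps^3\eta^2,
\]
and assume that $\eta\le\eps^3$, $d>K$ and $n\tau\ge3\eps^{-2}\log(2K)$. For every estimator $\wh m$, there is $(P,\theta)\in\C P(v,\xi)$ such that
\[
\PP\bigl(\langle\theta,m-\wh m\rangle\ge(1-4\eps)y\bigr)\ge\frac{\kappa^{(1+\eps)n\tau}}{4K}.
\]
\end{lemma}

\emph{Reduction to finitely many radii.} Put $u_j=\tau t_j/y$, $I=\{j\le K:u_j\ge\eps\}$ and $\bar u_j=\min\{u_j,1/\eps\}$. We claim that
\begin{equation}\label{eq:H}
H(s):=s+\eta\Bigl(\sum_{j\in I}(1-s/\bar u_j)_+^2\Bigr)^{1/2}\ge1-2\eps,\qquad s\ge0 .
\end{equation}
We may assume that $s\le1$. Let $s'=\eps+s/(1-\eps)$, and observe that $1-s/\bar u_j\ge1-\eps$ whenever $\bar u_j\ne u_j$.

If $u_K>s'$, then $I=\{1,\dots,K\}$ and $1-s/\bar u_j\ge\eps$ on $I$, so that $H(s)\ge\eta\eps\sqrt K\ge1$. If $u_K\le s'$, combine $y\le\tau R+b(R)$ with \eqref{eq:disc} at $R=ys'/\tau$, to get
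\[
1\le s'+\eta+\eta\Bigl(\sum_{j\ge1}(1-s'/u_j)_+^2\Bigr)^{1/2}.
\]
The terms with $j\notin I$ vanish, and $(1-\eps)(1-s'/u_j)_+\le(1-s/\bar u_j)_+$ for $j\in I$. Thus $1\le\eps+\eta+H(s)/(1-\eps)$, which gives \eqref{eq:H} because $\eta\le\eps^2$. Taking $s=0$ shows that $I$ is not empty.

\emph{Duality.} Let $\C Z=\{\zeta\in\R_+^I:\lVert\zeta\rVert\le\eta\}$, a compact convex set. We have
\[
H(s)=\max_{\zeta\in\C Z}\Bigl\{\sum_{j\in I}\zeta_j+s\Bigl(1-\sum_{j\in I}\zeta_j/\bar u_j\Bigr)\Bigr\}.
\]
The expression in braces is affine in $\zeta$ and in $s$. By the minimax theorem and \eqref{eq:H}, there is $\zeta\in\C Z$ with
\[
\sum_{j\in I}\zeta_j\ge1-2\eps,\qquad \gamma:=\sum_{j\in I}\zeta_j/\bar u_j\le1 .
\]
As $\bar u_j\le1/\eps$, we also have $\gamma\ge\eps(1-2\eps)$. In the canonical basis $(e_j)$ of $\R^d$, define for $j\in I$
\[
\pi_j=\frac{\zeta_j}{\gamma\bar u_j},\qquad \pi=\sum_{j\in I}\pi_je_j,\qquad z_j=\frac{\gamma\bar u_jy}{\tau}\,e_j .
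\]
The $\pi_j$ sum to one, and $\lVert\pi\rVert\le\eta/(\gamma\eps)\le2\eps$, so that $\lVert\pi-e_j\rVert^2\le1+4\eps^2\le(1+\eps)^2$. Moreover $0<\lVert z_j\rVert\le t_j$, and
\[
\langle\pi-e_j,z_k\rangle=\frac{y\zeta_k}\tau\quad(k\ne j),\qquad
\bigl\lvert\langle\pi-e_j,z_j\rangle\bigr\rvert\le\frac y{\eps\tau}.
\]

\emph{The hard pairs.} Let $Q$ give mass $\tau$ to each $z_j$, $j\in I$, and the remaining mass to $0$. This is possible by \eqref{eq:dom}. Let $P_j$ be obtained from $Q$ by lowering the mass of $z_j$ to $\kappa\tau$ and moving the difference to $0$. By \eqref{eq:dom} again, $P_j$ satisfies the tail constraint. Under $P_j$,
\begin{align*}
\E\bigl(\langle\pi-e_j,X\rangle^2\bigr)&\le\frac{y^2}\tau\Bigl(\eta^2+\frac\kappa{\eps^2}\Bigr)=(1+\eps)v,\\
\E\langle\pi-e_j,X\rangle&\ge y\bigl(1-2\eps-\eta-\kappa/\eps\bigr)\ge(1-3\eps)y .
\end{align*}
Define
\[
\theta_j^\pm=\frac{\pi-e_j}{1+\eps}\pm\alpha_je_{K+1},
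\]
where $\alpha_j\ge0$ makes the norm equal to one. Then $(P_j,\theta_j^\pm)\in\C P(v,\xi)$, and the mean $m_j$ of $P_j$ satisfies $\langle\theta_j^\pm,m_j\rangle\ge(1-4\eps)y$. On the other hand,
\[
\sum_{j\in I}\pi_j\bigl(\theta_j^++\theta_j^-\bigr)=0 .
\]
Whatever the sample, one of the at most $2K$ events $\{\langle\theta_j^\pm,\wh m\rangle\le0\}$ therefore occurs.

\emph{Change of measure.} Let $N_j$ be the number of observations equal to $z_j$, and let $\Omega$ be the event that $N_j\le(1+\eps)n\tau$ for all $j\in I$. Chernoff's bound gives
\[
Q^{\otimes n}(\Omega)\ge1-K\exp(-\eps^2n\tau/3)\ge1/2 .
\]
For some $j$ and some sign, the event $\Omega\cap\{\langle\theta_j^\pm,\wh m\rangle\le0\}$ has thus probability at least $1/(4K)$ under $Q^{\otimes n}$. The probability of any given sample under $P_j^{\otimes n}$ is at least $\kappa^{N_j}$ times its probability under $Q^{\otimes n}$. This proves Lemma \ref{lem:lower}.

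\medskip
Apply the lemma with $\tau=(1-2\eps)q$, so that $(1-2\eps)x\le y\le x$. By \eqref{eq:range},
\[
G/(2\ell)\le\eta^{-2}\le2\ell G .
\]
Hence $\eta\to0$, $K=o(G^2)$ and $\log K\sim\log(\kappa^{-1})\sim\ell$. Since $n\tau=(1-2\eps)L/\ell$ and $\ell^2=o(L)$, all the assumptions of the lemma hold. The probability it provides is
\[
\exp\bigl(-(1+\eps)(1-2\eps)L+o(L)\bigr)>\delta .
\]
Consequently $r^*(\C P(v,\xi))\ge(1-4\eps)(1-2\eps)x$. As $\eps$ is arbitrarily small, Proposition \ref{prop:main} is proved.

We turn to Proposition \ref{prop:moments}, with its own $G$, $q$, $x$ and $\ell=\log G$. Here $x/A=\sqrt G\,\ell^{-p/(p+1)}$, so that \eqref{eq:range} and \eqref{eq:W} still hold. By \eqref{eq:cp}, the bias of $\wh m_R$ in direction $\theta$ is at most $c_pMR^{-p}=x/(p+1)$. By \eqref{eq:bennett}, with probability at least $1-\delta$ its deviation is at most $W(R,L+\log2)\sim qR=px/(p+1)$. The sum is equivalent to $x$.

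For the lower bound, let $\xi$ equal $x/q$ with probability $x^2/v$, and $0$ otherwise. Then $\E(\xi^{2p})=M^2/v$, so that by the Cauchy--Schwarz inequality $\C P(v,\xi)$ is contained in both classes of the proposition. For this variable, $B(\tau)=x\min\{1,\tau/q\}$. Proposition \ref{prop:main} applies with $x^2/A^2$ in the role of $G$. Since $x^2/A^2\le G$, it evaluates $B$ at a point not smaller than $q$, and gives $r^*(\C P(v,\xi))\sim x$. \hfill$\square$

\section{Measuring the error in norm}

Assume now that $T=\E(\xi^2)<\infty$. Let $\C Q(v,\xi)$ be the set of laws $P$ such that $(P,\theta)\in\C P(v,\xi)$ for \emph{every} unit vector $\theta$. Define $r_2(\wh m)$ in the same way as $r$, for this class and the loss $\lVert\wh m-m\rVert$.

We consider two families of estimators, both containing $\wh m_R$. An estimator is \emph{norm-weighted} if it has the form
\[
\sum_{i=1}^nw_i\bigl(\lVert X_1\rVert,\dots,\lVert X_n\rVert\bigr)X_i
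\]
for some measurable real functions $w_i$. This covers every threshold function, every choice of its scale from the norms, and trimming by the norm. An estimator is \emph{$R$-stable} if changing one observation moves it by at most $2R/n$.

\begin{prop}\label{prop:weights}
With the notation of Proposition \ref{prop:main}, assume \eqref{eq:regime} and $d\ge1+T/v$. Every norm-weighted estimator satisfies $r_2(\wh m)\ge(1-o(1))B(q)$. If moreover $T/n=o(B(q)^2)$, then $r_2(\wh m_R)\sim B(q)$ for a suitable deterministic $R$.
\end{prop}

\begin{prop}\label{prop:stable}
Let $n\ge1$, $R>0$ and $d\ge T/v$. The bias of $\wh m_R$ has norm at most $b(R)$ on $\C Q(v,\xi)$. Conversely, for every $R$-stable estimator, there is $P\in\C Q(v,\xi)$ such that
\[
\lVert\E(\wh m)-m\rVert\ge b(R)-\frac vR,\qquad
\PP\Bigl(\lVert\wh m-m\rVert\ge b(R)-\frac vR-2\sqrt{\frac Tn}\,\Bigr)\ge\frac12 .
\]
\end{prop}

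To state the last result, let us recall Proposition 2.1 of \citet{CG18}. Assume that the variance is at most $v$ in every direction, and put $T'=\max\{\E(\lVert X-m\rVert^2),v\}$. Given $\mu>0$, let
\[
a=\frac{e^{2\mu}-1-2\mu}{2\mu^2},\qquad \lambda=\frac1\mu\sqrt{\frac{2L}{avn}} .
\]
For any $p\ge1$, with probability at least $1-\delta$, the error $\lVert\wh m_{1/\lambda}-m\rVert$ is at most
\begin{multline}\label{eq:CG}
\sqrt{\frac{2avL}n}+\sqrt{\frac{a'T'}n}
+c_p\lambda^p\sup_{\lVert\theta\rVert=1}\E\bigl(\lVert X\rVert^p\langle\theta,X-m\rangle_-\bigr)\\
+c_2\lambda^2\,\E\bigl(\lVert X\rVert^2\bigr)\lVert m\rVert\Bigl(1+\sqrt{\frac{aL}{2vn}}\,\lVert m\rVert\Bigr).
\end{multline}
Here $a'\ge e^{2\mu}$ is their constant $b$, which is bounded by a function of $\mu$ when $L\ge1$. The third term is their $C_p/n^{p/2}$.

\begin{prop}\label{prop:tight}
Fix $p\ge1$ and $\mu>0$, and let $d$, $L$ and $n/(dL)$ tend to infinity. For every $(1/\lambda)$-stable estimator, there is a law with variance at most $v$ in every direction under which the bias has norm at least $C_p/n^{p/2}$ and, with probability at least $1/2$, the error is at least $1-o(1)$ times the whole of \eqref{eq:CG}.
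\end{prop}

\paragraph{Remarks}
Improving on \eqref{eq:CG} by a constant factor thus requires giving more influence to single observations. Proposition \ref{prop:weights} tells how much can be gained in this way as long as only the norms are examined. Its upper bound needs a separate argument, because raising $\mu$ in \eqref{eq:CG} puts a factor of at least $e^\mu$ on the trace term.

That argument also applies when the tail constraint is replaced by $\E(\lVert X\rVert^2)\le T$, using the threshold and the two-point variable from Proposition \ref{prop:moments} with $p=1$ and $M=\sqrt{vT}$. For $1\ll T/v\ll(L/\log L)^2$ and $d\ge1+T/v$, the best error of a norm-weighted estimator is then equivalent to
\[
(vT)^{1/4}\sqrt{\frac{2L}{n\log(T/v)}},
\]
provided this is at most $\sqrt v$. It is smaller, by a factor of order $\sqrt{\log(T/v)}$, than the term $(vT)^{1/4}\sqrt{L/n}$ in the bound of \citet{Das24} for clipped gradient descent.

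\paragraph{Proof}
We start with the lower bound of Proposition \ref{prop:weights}. The weights $w_i$ define an estimator in every dimension. Take $(P,\theta)\in\C P(v,\xi)$ in some dimension at least $G^2$, and define in $\R^d$
\[
X'=\langle\theta,X\rangle e_1+\bigl(\lVert X\rVert^2-\langle\theta,X\rangle^2\bigr)^{1/2}Z,
\]
where $Z$ is uniform on $\{\pm e_2,\dots,\pm e_d\}$ and independent of $X$. The second moment matrix of $X'$ is diagonal, with entries at most $\max\{v,T/(d-1)\}=v$. As $\lVert X'\rVert=\lVert X\rVert$, the law of $X'$ belongs to $\C Q(v,\xi)$. The error in direction $e_1$ for $X'$ has the same law as the error in direction $\theta$ for $X$. The lower bound now follows from Proposition \ref{prop:main}.

For the upper bound, we take up the Gaussian perturbation argument of \citet{CG18}, with a different bound on the exponential.

\begin{lemma}\label{lem:pac}
Let $P\in\C Q(v,\xi)$ and $R,\mu,\beta>0$, with $\mu^2\le2\beta$. With probability at least $1-\delta$,
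\[
\lVert\wh m_R-\E(\wh m_R)\rVert\le\frac{3\mu e^\mu v}R+\frac{3\mu T}{\beta R}+\frac{R(L+\beta/2)}{n\mu}.
\]
\end{lemma}

To see this, put $s=\mu/R$, $\rho_\theta=\C N(\theta,\beta^{-1}I_d)$ and
\[
f(\theta')=ns\langle\theta',\wh m_R\rangle-n\log\E\exp\bigl(s\langle\theta',Y_1\rangle\bigr).
\]
This function has at most linear growth, and $\E\int e^f\ud\rho_0=1$. With probability at least $1-\delta$, we thus have $\log\int e^f\ud\rho_0\le L$. For unit $\theta$, the Kullback--Leibler divergence of $\rho_\theta$ from $\rho_0$ is $\beta/2$. On this event, Jensen's inequality therefore gives $\int f\,\ud\rho_\theta\le L+\beta/2$ for all such $\theta$.

Set $u=s\langle\theta,Y_1\rangle\le\mu$ and $u'=s^2\lVert Y_1\rVert^2/(2\beta)\le1$. Jensen's inequality and a Gaussian integration give
\[
\int\log\E\exp\bigl(s\langle\theta',Y_1\rangle\bigr)\,\ud\rho_\theta(\theta')\le\log\E\bigl(e^{u+u'}\bigr)\le\E\bigl(e^{u+u'}\bigr)-1,
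\]
so that
\[
s\langle\theta,\wh m_R-\E(\wh m_R)\rangle\le\E\bigl(e^{u+u'}-1-u\bigr)+\frac{L+\beta/2}n .
\]
Now $e^u-1-u\le e^\mu u^2/2$, $e^{u'}-1\le2u'$ and $e^u\le e+e^\mu u^2$. Hence
\[
e^{u+u'}-1-u=(e^u-1-u)+e^u(e^{u'}-1)\le3e^\mu u^2+6u'.
\]
The lemma follows from $\E(u^2)\le s^2v$ and $\E(u')\le s^2T/(2\beta)$.

Apply it with the threshold $R=R_j$ of \eqref{eq:Rj}, $\mu=(1-\eps)\ell$ and $\beta=\eps L$, which \eqref{eq:regime} allows. Recall that $x=B(q)$, $1/R\le q/(\eps x)$ and $\ell vq=A^2\le\ell^2x^2/G$. The three terms of the lemma are at most
\[
\frac{3\ell^2G^{-\eps}x}{\eps}=o(x),\qquad \frac{3T}{\eps^2nx}=o(x),\qquad \frac{1+\eps/2}{1-\eps}\,qR .
\]
Adding the bias $b(R)$, using \eqref{eq:Rj} and letting $\eps$ tend to zero proves Proposition \ref{prop:weights}.

The two remaining propositions rest on the same example.

\begin{lemma}\label{lem:cube}
Let $s_1,\dots,s_J>R$, with $J\le d$, be such that the masses $\omega_k=v/s_k^2$ sum to at most one. For $\sigma\in\{-1,1\}^J$, let $P_\sigma$ give mass $\omega_k$ to $\sigma_ks_ke_k$, and the rest to $0$. Put
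\[
\Delta=\Bigl(v\sum_{k=1}^J\omega_k(1-R/s_k)^2\Bigr)^{1/2}.
\]
For every $R$-stable estimator, there is $\sigma$ such that, under $P_\sigma$,
\[
\lVert\E(\wh m)-m\rVert\ge\Delta,\qquad
\PP\bigl(\lVert\wh m-m\rVert\ge\Delta-2\sqrt{Jv/n}\,\bigr)\ge1/2 .
\]
\end{lemma}

Observe first that $P_\sigma$ has second moment at most $v$ in every direction, and that $\E(\lVert X\rVert^2)=Jv$. Let $F(\sigma)$ and $m(\sigma)$ be the expectations of $\wh m$ and $X$ under $P_\sigma$. Flipping $\sigma_k$ amounts to changing the sign of the observations on the $k$-th axis, of which there are $n\omega_k$ on average. It therefore moves $F$ by at most $2R\omega_k$.

For $\sigma$ uniform, the average of $\sigma_kF_k(\sigma)$ is thus at most $R\omega_k$, whereas $\sigma_km_k(\sigma)=s_k\omega_k$. With $g_k=\omega_k(s_k-R)$, the average of
\[
\sum_kg_k\sigma_k\bigl(m_k(\sigma)-F_k(\sigma)\bigr)
\]
is at least $\sum_kg_k^2=\Delta^2$. For some $\sigma$, the unit vector $\theta=\Delta^{-1}\sum_kg_k\sigma_ke_k$ then satisfies $\langle\theta,m(\sigma)-F(\sigma)\rangle\ge\Delta$.

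By the Efron--Stein inequality \citep[Theorem 3.1]{BLM13},
\[
\operatorname{Var}\langle\theta,\wh m\rangle\le\frac n2\Bigl(\frac{2R}n\Bigr)^2\PP(X_1\ne X_2)
\le\frac{4R^2\,\PP(X\ne0)}n\le\frac{4Jv}n .
\]
A variable is at least its mean minus its standard deviation with probability at least $1/2$, by Cantelli's inequality. This proves the lemma.

In Proposition \ref{prop:stable}, the upper bound is \eqref{eq:bias}. For the converse, we may assume that $b(R)>v/R$. Put $\tau=b(R)/R$ and $\eps=v/(Rb(R))<1$, and consider the corresponding quantiles $t_j$. For each $j$ with $t_j>R$, include $\lfloor\tau t_j^2/v\rfloor$ copies of $t_j$ in the list $(s_k)$. Since $\tau t_j^2/v\ge1/\eps$, their total mass lies between $(1-\eps)\tau$ and $\tau$. By \eqref{eq:dom}, the masses sum to at most one and the tail constraint holds. In particular $Jv\le T$, so that $J\le d$. Finally, \eqref{eq:disc} and $v\tau=\eps\,b(R)^2$ give
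\[
\Delta^2\ge(1-\eps)\bigl(b(R)^2-v\tau\bigr)=\bigl(b(R)-v/R\bigr)^2 .
\]

For Proposition \ref{prop:tight}, take $R=1/\lambda$, $J=d$ and $s_k=(p+1)/(p\lambda)$, the case of equality in \eqref{eq:cp}. The masses sum to $\PP(X\ne0)\le dv\lambda^2$, which tends to zero. We get
\[
\Delta=\frac{\sqrt{v\,\PP(X\ne0)}}{p+1}=\frac{\lVert m\rVert}{p+1}
=\frac{p}{(p+1)^2\mu}\sqrt{\frac{2dvL}{an}} .
\]
As $c_p\lambda^p\lVert X\rVert^p=1/(p+1)$ when $X\ne0$, the Cauchy--Schwarz inequality shows that $C_p/n^{p/2}\le\Delta$. The first two terms of \eqref{eq:CG} are $o(\Delta)$, and so is $\sqrt{dv/n}$, because $T'\le dv$ and both $d$ and $L$ tend to infinity. The last term is
\[
\C O\Bigl(\frac{dL}n\Bigl(1+\frac{L\sqrt d}n\Bigr)\Delta\Bigr)=o(\Delta).
\]
The bound \eqref{eq:CG} is therefore at most $(1+o(1))\Delta$, and Lemma \ref{lem:cube} concludes the proof. \hfill$\square$

\end{document}
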